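# A subgradient proof of asymptotic normality for weighted local polynomial regression

Claude

*Autonomous unpublished manuscript*

Zheng, Gallagher and Kulasekera (2013) established asymptotic normality for the local polynomial estimator that minimises a weighted sum of squared and quantile losses. We give a short proof of their main theorem, for fixed nonnegative weights and symmetric errors with finite variance and a continuous positive density. The proof uses the subgradient inequality at finitely many nonrandom points. It needs no quadratic expansion of the objective and no lemma on uniform convergence of convex functions. The published statement has two scaling slips, and its centring can fail when the bandwidth shrinks too slowly. We prove the corrected statement for all bandwidths with $h\to0$ and $nh\to\infty$, and recover the published centring exactly when it is valid. For homogeneous errors and $nh^{2p+3}=O(1)$, where $p$ is the degree, the argument extends to consistently estimated weights. It also extends to infinite variance if the least squares weight vanishes fast enough.

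**Keywords:** nonparametric regression; composite quantile; subgradient; asymptotic normality

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent observations from the model

$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$

in which $m(\cdot)$ and $\sigma(\cdot)$ are unknown and the error $\epsilon$ is symmetric and independent of $X$.

Local polynomial estimators of $m$ can be built from the least squares (LS) loss (Fan and Gijbels 1996) or from a quantile loss (Yu and Jones 1998). Kai, Li and Zou (2010) summed several quantile losses, localising the composite quantile regression of Zou and Yuan (2008). Zheng, Gallagher and Kulasekera (2013), hereafter ZGK, added the LS loss and allowed unequal weights. Their efficiency comparisons rest on one limit theorem, their Theorem 3.1.

The simplest earlier route to such a theorem that we know is the convexity method of Pollard (1991) and Hjort and Pollard (1993). It has three parts. First, the objective is expanded to second order, which for quantile losses is usually done with the integral identity of Knight (1998). Second, a convexity lemma makes the expansion uniform on compact sets. Third, another lemma converts uniform closeness of functions into closeness of their minimisers. ZGK carry out the first part and leave the other two implicit. The method remains standard in recent work (Brunel 2025; Chiang, Galvao, Wei and Wu 2026; Khan and Tamer 2026).

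An older approach uses monotonicity of the score. It is immediate for a scalar parameter (Huber 1964). In several dimensions it has been used to obtain uniform linearisation or tightness results, from which the limit law is then deduced (Brown 1985; Ritov 1987; see also Niemiro 1992).

In this paper, we bypass uniform approximation. Every subgradient of a convex function confines its minimisers to a half-space, and finitely many such half-spaces suffice to locate the estimator. The second and third parts above are replaced by one short lemma, proved in full. The first part is replaced by the mean and variance of an indicator. The lemma is a stochastic form of the device of Minty (1962) for monotone operators, and that device is not ours. Unlike the Basic Corollary of Hjort and Pollard, the lemma permits a singular Hessian, which arises here when a weight is zero. For large bandwidths we centre at a zero of the mean score, as Guerre and Sabbah (2012) did for a single quantile loss. Beyond elementary analysis and probability, we use only the Lindeberg–Feller theorem and, for large bandwidths, the contraction principle.

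## 2. The weighted local polynomial estimator and its score

We first fix notation. The error has distribution function $F$ and density $f$, and $X$ has density $g$. At the point of interest $x_0$, write $g_0=g(x_0)$ and $\sigma=\sigma(x_0)$. For $k=1,\dots,q$, let $\tau_k=k/(q+1)$ and $\xi_k=F^{-1}(\tau_k)$, and put $\xi_0=0$. The losses and their negative subgradients are

$$\rho_0(s)=s^2,\quad \psi_0(s)=-2s,\qquad \rho_k(s)=s\{\tau_k-1(s\le0)\},\quad \psi_k(s)=1(s\le0)-\tau_k .$$

Let $K$ be a kernel and $h=h_n$ a nonrandom bandwidth. Write $N=nh$, $t_i=(x_i-x_0)/h$ and $K_i=K(t_i)$. For weights $\beta=(\beta_0,\dots,\beta_q)\ge0$, the estimator $\hat\theta_\beta$ is any measurable minimiser of

$$\sum_{i=1}^nK_i\sum_{k=0}^q\beta_k\,\rho_k\Big(y_i-a_{0k}-\sum_{j=0}^p\frac{a_j}{j!}(x_i-x_0)^j\Big),\qquad a_{00}=0, \tag{2}$$

over $\theta=(a_{01},\dots,a_{0q},a_0,\dots,a_p)^{\mathrm T}$. The target and the scaling matrix are

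$$\theta^*=(\sigma\xi_1,\dots,\sigma\xi_q,m(x_0),\dots,m^{(p)}(x_0))^{\mathrm T},\qquad A_h=\operatorname{diag}(1,\dots,1,h^0/0!,\dots,h^p/p!).$$

Let $z_0(t)=(0,\dots,0,1,t,\dots,t^p)^{\mathrm T}\in\mathbb R^{q+p+1}$. For $k\ge1$, obtain $z_k(t)$ from $z_0(t)$ by placing a 1 in position $k$. Let $r(x)$ be $m(x)$ minus its Taylor polynomial of degree $p$ at $x_0$. In the variable $v=A_h(\theta-\theta^*)$, the objective (2) is

$$Q(v)=\sum_{i,k}\beta_kK_i\,\rho_k\big(e_{ik}-z_k(t_i)^{\mathrm T}v\big),\qquad e_{ik}=\sigma(x_i)\epsilon_i+r(x_i)-\sigma\xi_k .$$

We define the scores

$$G_k(v)=\frac1{\sqrt N}\sum_{i=1}^nK_i\,z_k(t_i)\,\psi_k\big(e_{ik}-z_k(t_i)^{\mathrm T}v\big),\qquad G=\sum_{k=0}^q\beta_kG_k,\qquad W_{\beta,n}=G(0).$$

For constant $\sigma(\cdot)$, $W_{\beta,n}$ is the vector so named by ZGK.

When $K\ge0$, the function $Q$ is convex and $\sqrt N\,G(v)$ is a subgradient at $v$. Any minimiser $\hat v$ therefore satisfies $0\ge Q(\hat v)-Q(v)\ge\sqrt N\,G(v)^{\mathrm T}(\hat v-v)$, so that

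$$G(v)^{\mathrm T}(\hat v-v)\le0\quad\text{for every }v. \tag{3}$$

## 3. Asymptotic properties

This section lists the conditions and states the results. The proofs are in the Appendix.

### 3.1. Regularity conditions

(A) $m$ is $p+1$ times continuously differentiable near $x_0$, and $\sigma(\cdot)$ is continuous and positive at $x_0$.

(B) $f$ is symmetric about 0.

(C) $f$ is continuous and positive.

(D) $g$ is positive and differentiable at $x_0$.

(E) $K$ is a bounded symmetric probability density that vanishes outside $[-M,M]$.

These conditions follow from those of ZGK, whose convexity argument also takes the kernel to be nonnegative. We write $\mu_j=\int t^jK(t)\,dt$ and $\nu_j=\int t^jK^2(t)\,dt$.

### 3.2. Fixed weights when $E[\epsilon^2]$ is finite

In the finite variance case we normalise so that $E[\epsilon^2]=1$. Put $c_0=1$, $c_k=f(\xi_k)/(2\sigma)$ for $k\ge1$, and $c_\beta=\sum_{k=0}^q\beta_kc_k$. Define

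$$\zeta(t,\epsilon)=\sum_{k=0}^q\beta_kz_k(t)\,\psi_k(\sigma(\epsilon-\xi_k)),$$

$$S(\beta)=\sum_{k=0}^q\beta_kc_k\int K(t)z_k(t)z_k(t)^{\mathrm T}dt,\qquad \Sigma(\beta)=\int K^2(t)\,E[\zeta(t,\epsilon)\zeta(t,\epsilon)^{\mathrm T}]\,dt .$$

For $k,l\ge1$, let $\tau_{k,l}=\tau_{\min(k,l)}-\tau_k\tau_l$ and $\tau_{0,k}=E[\epsilon1(\epsilon\le\xi_k)]$. The variables $\psi_k(\sigma(\epsilon-\xi_k))$ have mean zero and covariances $4\sigma^2$, $-2\sigma\tau_{0,k}$ and $\tau_{k,l}$. Hence $\Sigma(\beta)$ is the block matrix of ZGK. In particular, its lower right block is $V_\beta(\nu_{j+j'})_{j,j'=0}^p$, where

$$V_\beta=4\beta_0^2\sigma^2-4\beta_0\sigma\sum_{k\ge1}\beta_k\tau_{0,k}+\sum_{k,l\ge1}\beta_k\beta_l\tau_{k,l}.$$

**THEOREM 3.1** *Assume A–E, $E[\epsilon^2]=1$, $h\to0$ and $nh\to\infty$, and fix any $\beta\ge0$. There are nonrandom vectors $B_n=E[W_{\beta,n}]+o(|E[W_{\beta,n}]|)$ such that*

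$$\sqrt{nh}\,S(\beta)A_h(\hat\theta_\beta-\theta^*)+\frac{B_n}{2g_0}\ \xrightarrow{L}\ N\Big(0,\frac{\Sigma(\beta)}{4g_0}\Big). \tag{4}$$

*If $E[W_{\beta,n}]$ is bounded, one may take $B_n=E[W_{\beta,n}]$.*

ZGK state (4) for constant $\sigma(\cdot)$, with $E[W_{\beta,n}]$ in place of $B_n$ for every bandwidth. The first corollary identifies when that is correct. The second gives the limit law of the regression estimator.

**COROLLARY 3.1** *Under the assumptions of Theorem 3.1, (4) holds with $E[W_{\beta,n}]$ in place of $B_n$ if and only if $B_n-E[W_{\beta,n}]\to0$. For constant $\sigma(\cdot)$, this is so if $nh^{2p+3}=O(1)$. It is also so if $\sigma(\cdot)$ is constant, $f$ is locally Lipschitz and $nh^{2p+5}\to0$.*

**COROLLARY 3.2** *In Theorem 3.1, let $\sigma(\cdot)$ be constant, $p=1$, $nh^5=O(1)$, $\beta\ne0$ and $\beta_k=\beta_{q+1-k}$ for $1\le k\le q$. Then $\hat m_\beta=\hat a_0+c_\beta^{-1}\sum_{k\ge1}\beta_kc_k\hat a_{0k}$ satisfies*

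$$\sqrt{nh}\,\Big[\hat m_\beta-m(x_0)-\tfrac12m''(x_0)\mu_2h^2\Big]\xrightarrow{L}N\Big(0,\frac{\nu_0V_\beta}{4g_0c_\beta^2}\Big).$$

*Remark 3.1* We have corrected two scale factors. ZGK print $\xi_k$ instead of $\sigma\xi_k$ in $\theta^*$, although their $W_{\beta,n}$ uses $\sigma\xi_k$. They also omit the factor $c_\beta$ from the lower right block $c_\beta(\mu_{j+j'})$ of $S(\beta)$. That factor is forced, since rescaling $\beta$ rescales $W_{\beta,n}$ without changing the estimator. Under their normalisation $c_\beta=1/\sigma$, both discrepancies disappear when $\sigma=1$, and Corollary 3.2 gives the variance that they report.

*Example 3.1* The published centring is not valid for all bandwidths, even for LS. Take $p=1$, $\beta=(1,0,\dots,0)$, $\sigma(\cdot)=1$, normal errors, $x_0=0$, $m(x)=x^2$, and $g(x)=(1+x)/2$ on $[-1,1]$. We show in the Appendix that the last coordinate of $B_n-E[W_{\beta,n}]$ is asymptotic to $\mu_2^2\sqrt{nh^7}$. The published statement therefore fails for $h=n^{-1/8}$, whereas (4) holds.

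### 3.3. Estimated weights and infinite variance

The next result is not needed for Theorem 3.1. It shows that the same lemma handles random weights, including those whose limit has zero entries. Let $T_n=(n^{-1}\sum_i\epsilon_i^2)^{1/2}$.

**THEOREM 3.2** *Assume A–E, constant $\sigma(\cdot)$, $h\to0$, $nh\to\infty$ and $nh^{2p+3}=O(1)$. Let $\hat\beta\ge0$ be random weights with $\hat\beta\xrightarrow{p}\beta\ne0$. Suppose that either $E[\epsilon^2]=1$, or $E[\epsilon^2]=\infty$ and $\hat\beta_0T_n\xrightarrow{p}0$. Then (4) holds with $\hat\theta_{\hat\beta}$ in place of $\hat\theta_\beta$ and with $B_n=E[W_{\beta,n}]$.*

In the infinite variance case $T_n\to\infty$ almost surely. Thus $\beta_0=0$, and the terms with $k=0$ are absent from (4). Theorem 3.2 is the counterpart of Corollary 3.3 and Theorem 3.2 of ZGK, with explicit conditions on the weights in place of a pilot fit. It needs no domain of attraction assumption.

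## 4. Conclusion

The limit law of the weighted local polynomial estimator follows from inequality (3), a pointwise expansion of the score and a finite covering argument. For fixed weights and finite variance, this covers zero weights, heterogeneous errors and every bandwidth with $h\to0$ and $nh\to\infty$. We have not analysed particular pilot fits, nor estimated weights under heterogeneous errors.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line.

**LEMMA A.1** *Let $H$ be a fixed symmetric matrix. Let $U_n$ and $\hat u_n$ be random vectors with $U_n=O_p(1)$ and $|\hat u_n|\le C|H\hat u_n|+O_p(1)$. Suppose that for each fixed $u$ there is $R_n(u)=o_p(1)$ such that*

$$\{U_n+Hu+R_n(u)\}^{\mathrm T}(\hat u_n-u)\le0 .$$

*Then $H\hat u_n+U_n\xrightarrow{p}0$.*

*Proof* Put $s_n=1/(1+|\hat u_n|)$, $a_n=s_n\hat u_n$ and $\phi_u(w,a,s)=(w+Hu)^{\mathrm T}(a-su)$. For each $u$, the hypothesis gives

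$$\phi_u(U_n,a_n,s_n)\le(1+|u|)\,|R_n(u)|=o_p(1). \tag{A1}$$

If $\phi_u(w,a,s)\le0$ for all $u$, then $Ha+sw=0$. Indeed, for $s\ne0$ the function $u\mapsto\phi_u$ attains its maximum 0 at $a/s$, where its gradient is $-(Ha+sw)$. For $s=0$ it is affine and bounded above, so its gradient $Ha$ vanishes.

Hence, for any $L,\delta>0$, the open sets $\{\phi_u>\eta\}$, indexed by $u$ and $\eta>0$, cover the compact set

$$\{(w,a,s):\ |w|\le L,\ |a|\le1,\ 0\le s\le1,\ |Ha+sw|\ge\delta\}.$$

Finitely many of them suffice, and by (A1) each contains $(U_n,a_n,s_n)$ with probability tending to zero. Since $U_n=O_p(1)$, it follows that $Ha_n+s_nU_n\xrightarrow{p}0$, that is,

$$|H\hat u_n+U_n|=o_p(1)(1+|\hat u_n|).$$

The assumed bound on $\hat u_n$ now gives $|\hat u_n|\le o_p(1)|\hat u_n|+O_p(1)$. Thus $\hat u_n=O_p(1)$, and the lemma follows. ∎

*Proof of Theorem 3.1* Let

$$H_k=2g_0c_k\int Kz_kz_k^{\mathrm T}dt,\qquad H=\sum_k\beta_kH_k=2g_0S(\beta),$$

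and let $\mathcal L$ be the range of $H$. If $Hv=0$ and $\beta_k>0$, the polynomial $z_k(t)^{\mathrm T}v$ vanishes on a set of positive measure, and hence identically. So $z_k(t)\in\mathcal L$ whenever $\beta_k>0$. Consequently $G$ takes values in $\mathcal L$, and projecting $\hat v=A_h(\hat\theta_\beta-\theta^*)$ onto $\mathcal L$ changes neither $Q(\hat v)$ nor $H\hat v$. We may therefore assume $\hat v\in\mathcal L$, where $|v|\le C|Hv|$.

*Step 1: the score at a nonrandom point.* The substitution $x=x_0+ht$ gives $E[G_k(v)]=\sqrt N\gamma_k(v)$, where

$$\gamma_k(v)=\int K(t)z_k(t)\,\lambda_k\big(x_0+ht,\ z_k(t)^{\mathrm T}v\big)\,g(x_0+ht)\,dt,$$

$$\lambda_0(x,s)=2\{s-r(x)\},\qquad \lambda_k(x,s)=F\Big(\frac{\sigma\xi_k+s-r(x)}{\sigma(x)}\Big)-\tau_k\quad(k\ge1).$$

The functions $\lambda_k$ and $\partial_s\lambda_k$ are continuous at $(x_0,0)$, with values $0$ and $2c_k$. As $K$ has compact support,

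$$\gamma_k(0)\to0,\qquad\text{and the Jacobian }D\gamma_k(v)\to H_k\text{ as }(h,v)\to0. \tag{A2}$$

Define the mean zero vector $Z_k=N^{-1/2}\sum_iK_iz_k(t_i)\psi_k(\sigma(\epsilon_i-\xi_k))$. By independence,

$$E\big|G_k(v)-E[G_k(v)]-Z_k\big|^2\le\int K^2(t)|z_k(t)|^2\,d_k(t)\,g(x_0+ht)\,dt,$$

where $d_k(t)$ is the mean squared difference of the two $\psi_k$ terms given $t_i=t$. With $x=x_0+ht$ and $s=z_k(t)^{\mathrm T}v$,

$$d_0(t)=4\{\sigma(x)-\sigma\}^2+\lambda_0(x,s)^2,\qquad d_k(t)=|\lambda_k(x,s)|\quad(k\ge1).$$

These tend to zero uniformly in $|t|\le M$ as $(h,v)\to0$. Together with (A2), this shows that for any nonrandom $v_n\to0$ and any fixed $u$,

$$G_k(v_n+u/\sqrt N)=Z_k+E[G_k(v_n)]+H_ku+o_p(1). \tag{A3}$$

*Step 2: the central limit theorem.* The vector $Z=\sum_k\beta_kZ_k=N^{-1/2}\sum_iK_i\zeta(t_i,\epsilon_i)$ has independent centred summands. Its covariance is

$$\int K^2(t)E[\zeta\zeta^{\mathrm T}]\,g(x_0+ht)\,dt\to g_0\Sigma(\beta).$$

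Since $K(t)|\zeta(t,\epsilon)|\le C(1+|\epsilon|)1(|t|\le M)$, the Lindeberg sum at level $\eta$ is at most

$$C\,E\big[(1+|\epsilon|)^2\,1\{C(1+|\epsilon|)>\eta\sqrt N\}\big]\to0 .$$

Hence $Z\xrightarrow{L}N(0,g_0\Sigma(\beta))$.

*Step 3: the estimator.* Let $v_n\to0$ be a nonrandom sequence in $\mathcal L$ with $E[G(v_n)]$ bounded. Insert $v=v_n+u/\sqrt N$ in (3) and use (A3). Lemma A.1 applies with $\hat u_n=\sqrt N(\hat v-v_n)$ and $U_n=Z+E[G(v_n)]$, and yields

$$\sqrt NH\hat v+B_n=-Z+o_p(1),\qquad B_n=E[G(v_n)]-\sqrt NHv_n. \tag{A4}$$

Dividing by $2g_0$ gives (4). If $E[W_{\beta,n}]$ is bounded, take $v_n=0$. Then $B_n=E[W_{\beta,n}]$, and the proof is finished in that case.

For a general bandwidth, put $\gamma=\sum_k\beta_k\gamma_k$ and consider the map $v\mapsto v-H^{-1}\gamma(v)$ on $\mathcal L$, where $H$ is invertible. By (A2), for large $n$ this map is $\frac12$-Lipschitz on a fixed closed ball about 0, and its value at 0 tends to zero. It thus maps the ball into itself and has a fixed point $v_n$. This point satisfies $\gamma(v_n)=0$ and $|v_n|\le2|H^{-1}\gamma(0)|\to0$. So (A4) applies, and (A2) gives

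$$B_n-E[W_{\beta,n}]=\sqrt N\{\gamma(v_n)-\gamma(0)-Hv_n\}=o(\sqrt N|v_n|)=o(|E[W_{\beta,n}]|). \tag{A5}$$

This proves the theorem. ∎

*Proof of Corollary 3.1* If $B_n-E[W_{\beta,n}]\to0$, Slutsky's theorem permits the replacement. Conversely, suppose both centrings give the limit in (4). Their difference is bounded, by tightness. Each of its limit points is a translation preserving the limit law, and so is zero.

For constant $\sigma(\cdot)$ we have $\lambda_k(x,0)=O(|r(x)|)$. Hence

$$\gamma_k(0)=O(h^{p+1}),\qquad E[G_k(0)]=O\big(\sqrt{nh^{2p+3}}\big), \tag{A6}$$

which gives the first sufficient condition. By (A6), the fixed point $v_n$ is $O(h^{p+1})$. If $f$ is locally Lipschitz, condition D then gives $D\gamma-H=O(h)$ on the segment from 0 to $v_n$. The difference in (A5) is therefore $O(\sqrt{nh^{2p+5}})$. ∎

*Proof of Corollary 3.2* Symmetry gives $\mu_1=0$ and $\sum_k\beta_kc_k\xi_k=0$. So coordinate $q+1$ of $S(\beta)\hat v$ is $c_\beta\{\hat m_\beta-m(x_0)\}$. Since $\lambda_k(x,0)=-\{2c_k+o(1)\}r(x)$, the same coordinate of $E[W_{\beta,n}]$ is $-\sqrt Nh^2\{g_0c_\beta m''(x_0)\mu_2+o(1)\}$. The corresponding diagonal entry of $\Sigma(\beta)$ is $\nu_0V_\beta$. Now apply Corollary 3.1. ∎

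*Verification of Example 3.1* Only the last two coordinates, $v=(\alpha,\alpha')^{\mathrm T}$, matter. Here $H=\operatorname{diag}(1,\mu_2)$ and

$$\gamma(v)=\int K(t)(1,t)^{\mathrm T}(1+ht)(\alpha+\alpha't-h^2t^2)\,dt=Hv+h\mu_2(\alpha',\alpha)^{\mathrm T}-(\mu_2h^2,\mu_4h^3)^{\mathrm T}.$$

The zero of $\gamma$ has $\alpha\sim\mu_2h^2$. By (A5), the last coordinate of $B_n-E[W_{\beta,n}]$ is $\sqrt Nh\mu_2\alpha\sim\mu_2^2\sqrt{nh^7}$. ∎

*Proof of Theorem 3.2* Suppose first that $E[\epsilon^2]=1$. By (A3) and (A6), each $G_k(u/\sqrt N)$ is $O_p(1)$. Therefore

$$\sum_k\hat\beta_kG_k(u/\sqrt N)=Z+E[W_{\beta,n}]+Hu+o_p(1). \tag{A7}$$

Inequality (3) holds for the weights $\hat\beta$, so the theorem follows from Lemma A.1 once we show that $\hat u_n=\sqrt N\hat v$ satisfies $|\hat u_n|\le C|H\hat u_n|+O_p(1)$.

Use the linear coordinates $(b_0,\dots,b_q,\kappa)$ for $v$ defined by $z_k(t)^{\mathrm T}v=b_k+\sum_{j=1}^p\kappa_jt^j$. Because $\beta\neq0$, we have $Hv=0$ exactly when $\kappa=0$ and $b_k=0$ for all $k$ with $\beta_k>0$. Those coordinates are thus bounded by $C|Hv|$, and $Hv$ does not depend on the others.

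Fix $k$ with $\beta_k=0$. We may assume that $\hat b_k$ minimises the $k$th loss given $\hat\kappa$. This is automatic if $\hat\beta_k>0$, and otherwise $\hat b_k$ can be changed without affecting the objective or $H\hat v$. Let

$$D_k(b)=N^{-1/2}\sum_iK_i\psi_k(e_{ik}-b).$$

By (A3), $D_k(\ell/\sqrt N)=2g_0c_k\ell+O_p(1)+o_p(1)$ for fixed $\ell$, with the $O_p(1)$ term free of $\ell$. Taking $\ell$ large, the event

$$D_k(-\ell/\sqrt N)<0<D_k(\ell/\sqrt N)$$

has probability arbitrarily close to one for all large $n$. Now $\psi_k$ is nonincreasing, and $|\sum_j\hat\kappa_jt_i^j|\le C|\hat\kappa|$ whenever $K_i>0$. On this event, the $k$th loss given $\hat\kappa$ therefore has a positive subgradient at $b_k=\ell/\sqrt N+C|\hat\kappa|$ and a negative one at minus that value. Hence $\sqrt N|\hat b_k|\le C\sqrt N|\hat\kappa|+O_p(1)$, which gives the required bound.

Now suppose $E[\epsilon^2]=\infty$, so that $\beta_0=0$. Steps 1 and 2 use no moments for the terms with $k\ge1$. Replace $e_{i0}$ by $e_{i0}-\bar e$, where $\bar e=\sum_iK_ie_{i0}/\sum_iK_i$. This only shifts $\hat b_0$, so $H\hat v$ is unchanged. Since $N^{-1}\sum_iK_i\xrightarrow{p}g_0$, we now have $D_0(\ell/\sqrt N)=2g_0\ell+o_p(1)$, and the bound on $\hat u_n$ still holds.

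It remains to verify (A7). Conditionally on $|\epsilon_1|,\dots,|\epsilon_n|$, symmetry shows that $N^{-1/2}\sum_iK_iz_0(t_i)\epsilon_i$ has second moment at most $CT_n^2$. The contribution of $r$ is $O_p(\sqrt Nh^{p+1})=O_p(1)$. Thus $J=N^{-1/2}\sum_iK_iz_0(t_i)e_{i0}$ and $\sqrt N\bar e$ are both $O_p(T_n)$. After the replacement,

$$G_0(u/\sqrt N)=-2J+\frac2N\sum_iK_iz_0(t_i)\big\{\sqrt N\bar e+z_0(t_i)^{\mathrm T}u\big\}=O_p(T_n).$$

So $\hat\beta_0G_0(u/\sqrt N)\xrightarrow{p}0$. This gives (A7), and Lemma A.1 completes the proof. ∎
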